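# Closed-Loop SQP Gains Can Miss a Nearly Linear Policy for Every Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop sequential quadratic programming (SQP) obtains feedback gains by differentiating a quadratic sub-problem, either exactly or after log-barrier smoothing with parameter $\gamma$. We show that both methods can fail even when an almost perfect linear feedback exists. We construct two families of strongly convex sub-problems with two states, one input and at most two bounds per time-step. Their optimal policy at one time-step is linear up to a relative error $2^{-L}$, for any depth $L\ge4$. The first family has horizon $L+2$ and uniformly bounded data, and its mean gain error exceeds an absolute constant for every $\gamma\in[0,10^{-4}]$. The second has horizon and data polynomial in $L$. On 99% of its members, the gain is an $O(1/L)$ fraction of the slope of that linear law for all $\gamma\ge0$ simultaneously. We also bound the distance between smoothed and exact gains from both sides. The results concern the accuracy of gains, not SQP iteration counts.

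## I. Introduction

Trajectory optimization by SQP proceeds through a sequence of quadratic programs (QPs). Write $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$ for the perturbations of the current trajectory. Each sub-problem has the form

$$
\begin{aligned}
\min\quad&\sum_{k=0}^{N-1}\tilde l_k(x_k,u_k)+\tilde l_N(x_N)\\
\text{s.t.}\quad&x_0=0,\quad x_{k+1}=A_kx_k+B_ku_k,\quad u_k\in\mathcal U_k,\quad x_{k+1}\in\mathcal X_{k+1}.
\end{aligned}\tag{1}
$$

Here $\tilde l_k$ is quadratic with Hessian $Z_k\succeq\mu I$ for some $\mu>0$, $\mathcal U_k$ is a possibly unbounded box, and $\mathcal X_k$ is a polyhedron.

A rollout through the nonlinear dynamics drifts away from the solution of (1). The appropriate correction is given by the optimal policy of (1), which is piecewise affine [2]. Singh, Slotine and Sindhwani [1] approximate this policy using its Jacobian. They compute the Jacobian either exactly, by a backward recursion, or approximately, by barrier smoothing. They report better numerical behavior with smoothing.

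Their theorem certifies the exact gain on one critical region. A stronger guarantee would say that the method finds a good gain whenever one exists, perhaps after tuning the barrier parameter. We show that no such guarantee holds.

**Contributions:** Our sub-problems have a policy within $\theta2^{-L}$ of a linear law $-\theta x$ on $[-1,1]$.

- In a family with horizon $L+2$ and fixed conditioning, the exact gain is wrong by a factor greater than nine wherever it exists. For $L\ge4$, no $\gamma\le10^{-4}$ reduces the mean error below an absolute constant (Proposition 1 and Theorem 1).
- In a family with longer horizon, the gain nearly vanishes on most instances. With polynomially bounded data, this holds even if $\gamma$ is tuned separately for each instance (Theorem 2).
- Suppose that (1) is strictly feasible, with fixed $\mu$, a bounded number of constraints per step, and bounded multipliers for prescribing the state. For $\gamma\le4^{-N}$, the worst-case integrated distance between smoothed and exact gains along a segment is $2^{\Theta(N)}\sqrt\gamma$ (Theorem 3).

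**Related Work:** Existing guarantees concern convergence as $\gamma\to0$ for a fixed regular problem [3], [4], or the accuracy and smoothness of the barrier policy [5]. Our construction adapts a known folding device [6]–[9]. Appendix A gives a fuller comparison.

## II. Sensitivity Gains

Let $(\mathbf x^*,\mathbf u^*)$ solve (1). The *policy* $\pi_k(\hat x)$ is the first optimal input of the tail of (1), started at time $k$ in state $\hat x$. The *exact gain* $K_k^0$ is its Jacobian at $x_k^*$.

The smoothed problem of [1] replaces every inequality in (1) by the cost $-\gamma\log(\text{slack})$ and adds the penalty

$$\frac1{2\gamma}\|x_k-\hat x\|^2 .$$

Let $\pi_k^\gamma(\hat x)$ be its optimal input at time $k$. The *smoothed gain* $K_k^\gamma$ is the Jacobian of $\pi_k^\gamma$ at $x_k^*$.

## III. Folding Sub-Problems

### A. Construction

Fix a depth $L\ge1$ and an integer $\nu\ge0$, and set $a_j=2^{-j}$. The variables are $u_0,u_1,v_j$ and $w_{j,i}$, for $0\le j<L$ and $1\le i\le\nu$. Define

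$$z_0=u_0+u_1,\qquad z_{j+1}=v_j-a_{j+1},$$

and consider

$$
\begin{aligned}
\min\quad&\frac\kappa2u_0^2+ru_0+\frac1{2b}u_1^2+C_0\\
\text{s.t.}\quad&v_j-z_j\ge0,\quad v_j+z_j\ge0,\quad v_j+a_j(\omega+w_{j,i})\ge0,
\end{aligned}\tag{2}
$$

where

$$
C_j=\frac P2a_j^2z_j^2+\sum_{l=j}^{L-1}\Big[a_{l+1}v_l+\frac P2a_l^2(v_l^2-z_l^2)+\frac12\sum_iw_{l,i}^2\Big].
$$

For $j<L$, substituting for the $z_l$ shows that $C_j$ has the convex quadratic part

$$
\frac{3P}2\sum_{l\ge j}a_{l+1}^2v_l^2+\frac P2a_L^2v_{L-1}^2+\frac12\sum_{l\ge j,\ i}w_{l,i}^2.\tag{3}
$$

We use two choices of parameters.

| Family | $\nu$ | $b$ | $P$ | $\kappa$ |
|---|---|---|---|---|
| Plain | $0$ | $1/9$ | $1/9$ | $36$ |
| Padded, with integer $\omega\ge1000$ | $\omega^{10}$ | $\omega^{-3}$ | $\omega^{-1}$ | $\omega^{14}$ |

Appendix B writes (2) in the form (1) with

$$n=2,\qquad m=1,\qquad N=2+(\nu+1)L,\qquad \mu=\frac P{4(\nu+3)}.$$

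Each time-step has at most one input bound and one state bound. All data are $O(\kappa)$, uniformly in $L$.

We study time-step $k=1$ and drop this subscript. The policy there depends only on the first state component, which equals $u_0$, so we treat policies and gains as scalars.

For each $\xi\in I:=[-\frac12,\frac12]$, the choice $r=-\kappa\xi+\pi(\xi)/b$ gives $u_0^*=\xi$. We write $K^\gamma(\xi)$ for the gain of this instance, with $\gamma=0$ denoting the exact gain. All members of a family share the same policy.

### B. The Policy and Its Exact Gain

Set

$$\theta=\frac{b(1+P)}{1+b(1+P)}.$$

**Proposition 1.** *In both families,*

$$|\pi(x)+\theta x|\le\theta2^{-L}\qquad(|x|\le1).$$

*On this range, $\pi$ has slope $-1$ on intervals of length $b2^{1-L}$ centered at the multiples of $T=2^{1-L}/(1-\theta)$. Between these intervals its slope is $-bP/(1+bP)$.*

The proof is in Appendix B. Within $[-1,1]$, the gain $-\theta$ thus predicts the optimal response to any deviation to within $\theta2^{1-L}$. In the plain family $\theta=10/91$, whereas the exact gain is $-1/82$ or $-1$.

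*Remark 1.* The small gain is not caused by degeneracy. Where it occurs, at most one constraint is active per step. That constraint involves the step's own input and has a positive multiplier. Linear independence of the active constraints and strict complementarity both hold.

### C. The Smoothed Gains

The policy is a very fine staircase, so one might expect smoothing to recover its average slope. The next two theorems show that it does not. They are proved in Appendices D and E.

**Theorem 1.** *There is an absolute constant $c>0$ such that, in the plain family, for every $L\ge4$ and every $\gamma\in[0,10^{-4}]$,*

$$\int_I|K^\gamma(\xi)+\theta|\,d\xi\ge c .$$

The barrier introduces oscillations at its own scale $\sqrt\gamma$, even when the exact policy is essentially linear at that scale. The additional, inactive bounds of the padded family make the failure almost complete.

**Theorem 2.** *In the padded family there are sets $E_1,\dots,E_L\subset I$, each of measure at most $5/\omega$, with the following property. For every $\gamma\ge0$ there is an index $J$ such that*

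$$|K^\gamma(\xi)|\le\frac{40}\omega\,\theta\qquad\text{for all }\xi\in I\setminus E_J .$$

*In particular:*

1. *For fixed $\omega$, the data and conditioning are uniform in $N$, and the policy is linear to accuracy $\theta2^{-\Omega(N)}$. Each $\gamma$ satisfies this bound outside a set of measure $5/\omega$.*
2. *For $\omega=1000L$, the horizon is $\Theta(L^{11})$, and the data and $1/\mu$ are polynomial in $L$. Outside a single set of measure at most $1/200$,*

$$\sup_{\gamma\ge0}|K^\gamma(\xi)|\le\frac{\theta}{25L}.$$

*Remark 2.* The penalty on $x_k-\hat x$ is not the cause. One may instead differentiate the barrier version of the tail problem with respect to its initial state. The same proofs then give Theorem 1, and Theorem 2 for $\gamma\le1/\nu$.

*Remark 3.* The gain can also have the wrong sign. In the padded family, use $\tilde u_1=u_0+2u_1/\theta$ as the input at time 1. The policy is then within $2^{1-L}$ of $-x$. The gain is $\partial u_0/\partial\hat x+2K^\gamma/\theta$, and its first term tends to one uniformly as $\gamma\to0$ (Appendix C). For small $\gamma$, the gain is therefore close to $+1$ outside $E_J$.

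## IV. Approximating the Gains and the Policy

### A. Convergence to the Exact Gain

In [1], smoothing serves to approximate $K^0$. We now determine how small $\gamma$ must be for this purpose. The proofs for this section are in Appendix F.

**Theorem 3.** *(a) In the plain family, for every $\gamma>0$,*

$$\int_I|K^\gamma(\xi)-K^0(\xi)|\,d\xi\ge\frac1{60}\min\{1,2^{L}\sqrt\gamma\}.$$

*The same bound holds if $r=0$ is fixed and both Jacobians are evaluated at $\hat x=\xi$.*

*(b) Let (1) be strictly feasible, with $M$ inequalities. Let $\hat x(\xi)$ be affine in $\xi$ on a compact interval. Suppose that (1) remains feasible under the added constraint $x_k=\hat x(\xi)$, and that this constraint has a multiplier of norm at most $\Gamma$. Then, for every unit vector $e$ and every $\gamma>0$,*

$$
\int\Big|\frac d{d\xi}\,e^T(\pi_k^\gamma-\pi_k)(\hat x(\xi))\Big|\,d\xi\le2\cdot4^M\sqrt{\frac{(M+\Gamma^2/4)\gamma}\mu}.
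$$

The plain family with $r=0$ satisfies the hypotheses of (b) with $M=2L$, $\mu=1/108$ and $\Gamma=20$. Hence both the exponential factor and the power $\sqrt\gamma$ are necessary.

For example, take $N=40$. The policy is linear to within $5\cdot10^{-13}$, yet the mean distance between the two gains is at least $1/60$ for every $\gamma\ge2\cdot10^{-23}$.

### B. Secant Gains

In our examples, a finite difference over any step much longer than $2^{-L}$ recovers $-\theta$. More generally, secants are accurate at most scales, regardless of the horizon.

**Proposition 2.** *Suppose that the tail of (1) is feasible along a segment $\hat x(\xi)$, $0\le\xi\le1$, and that its optimal value is $\Gamma$-Lipschitz in $\xi$. Let $\Pi_i$ be the piecewise-linear interpolant of $\pi_k\circ\hat x$ on the grid of spacing $2^{-i}$. Then*

$$\sum_{i\ge0}\big(2^i\|\pi_k\circ\hat x-\Pi_i\|_{L^2}\big)^2\le\frac{2\Gamma}{3\mu}.$$

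The root-mean-square error therefore exceeds $\varepsilon$ times the spacing for at most $2\Gamma/(3\mu\varepsilon^2)$ dyadic spacings.

## V. Conclusions

A constrained sub-problem can admit an almost perfect linear feedback that neither exact nor barrier-smoothed differentiation finds. Guarantees for these gains beyond a critical region therefore need assumptions other than small dimension, strong convexity and near-linearity of the policy.

The constant in Theorem 1 comes from a compactness argument and has not been computed. The constants in Theorem 2 are very large and have not been optimized. We do not show that these effects are typical in applications, or how they affect the number of SQP iterations.

## References

[1] S. Singh, J.-J. Slotine, V. Sindhwani, "Optimizing trajectories with closed-loop dynamic SQP," arXiv:2109.07081, 2021.

[2] A. Bemporad, M. Morari, V. Dua, E. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, 2002.

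[3] W. Jin, S. Mou, G. Pappas, "Safe Pontryagin differentiable programming," arXiv:2105.14937, 2021.

[4] J. Frey et al., "Differentiable nonlinear model predictive control," arXiv:2505.01353, 2025.

[5] D. Pfrommer et al., "Improved sample complexity of imitation learning for barrier model predictive control," arXiv:2410.00859, 2024.

[6] A. Ben-Tal, A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, 2001.

[7] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[8] B. Beach, R. Hildebrand, J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *J. Global Optim.*, 2022.

[9] X. Li, K. Liu, K. You, "APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs," arXiv:2606.03862, 2026.

[10] A. Deza, E. Nematollahi, R. Peyghami, T. Terlaky, "The central path visits all the vertices of the Klee–Minty cube," *Optim. Methods Softw.*, 2006.

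[11] H. J. Suh, M. Simchowitz, K. Zhang, R. Tedrake, "Do differentiable simulators give better policy gradients?" *ICML*, 2022.

[12] Y. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[13] J.-P. Dedieu, G. Malajovich, M. Shub, "On the curvature of the central path of linear programming theory," *Found. Comput. Math.*, 2005.

[14] J. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, 1985.

## Appendix A: Related Work

Jin, Mou and Pappas [3] prove convergence of barrier sensitivities at a fixed regular solution. Frey et al. [4] compute such sensitivities within SQP. Theorem 3 quantifies how the convergence depends on the horizon.

The closest quantitative work is by Pfrommer et al. [5]. For a recentered barrier, they prove an $O(\sqrt\gamma)$ policy error and express the Jacobian as a convex combination of active-set gains. They also obtain an optimal trade-off between error and smoothness along one direction. These results do not compare the Jacobian with the policy's slope over finite distances.

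It is known that pointwise derivatives can misrepresent an average slope [11]. To our knowledge, failure at every barrier scale for a nearly linear policy has not been shown before.

Approximating a curved convex object by repeated folding is due to Ben-Tal and Nemirovski [6]. The version for a parabola appears in [7], [8]. Tent maps give QPs with exponentially many critical regions in [9]. We claim neither this device nor the region count as new.

Steering a central path with many inactive constraints is an idea from [10]. Theorem 3 uses self-concordance [12] and a Bézout count in the spirit of [13]. Proposition 2 applies a classical type of multiscale estimate [14].

## Appendix B: Details of the Construction

### A. State-Space Form

Write the state as $(x,s)$. After two initial steps, each level $j$ consists of one fold step followed by $\nu$ waiting steps. At the start of level $j$, $x=a_jz_j$. In the table, $h=u+x/2$.

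| Step | Input $u$ | $x^+$ | $s^+$ | Bounds | Cost |
|---|---|---|---|---|---|
| 0 | $u_0$ | $u$ | $0$ | none | $\frac\kappa2u^2+ru$ |
| 1 | $u_1$ | $x+u$ | $0$ | none | $\frac1{2b}u^2$ |
| Fold | $a_{j+1}(v_j-z_j)$ | $h-a_{j+1}^2$ | $u+x$ | $u\ge0,\ s^+\ge0$ | $(1+Pa_{j+1}^2)h+\frac{3P}2h^2$ |
| Wait | $w_{j,i}$ | $x$ | $x+a_ja_{j+1}u$ | $s^+\ge-(1+2\omega)a_{j+1}^2$ | $\frac12u^2$ |

The terminal cost is $Px^2/2$. Since $h=a_{j+1}v_j$ at a fold, the objective equals that of (2) up to a constant. The slacks are positive multiples of those in (2), so the barriers also agree up to a constant.

Measuring states from the zero-input trajectory removes the offsets in the dynamics. That trajectory has entries bounded by one and vanishes at time 1.

To make every stage Hessian positive definite, let $n_k$ be one plus the number of steps from $k$ to the next fold or the end. Thus $n_k=1$ at folds and at $k=N$. Put

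$$\epsilon=\frac P{\nu+3},\qquad\Psi_k=\epsilon\,(n_kx_k^2+s_k^2/8).$$

Add $\Psi_k-\Psi_{k+1}$ to stage $k$, using the dynamics, and add $\Psi_N$ to the terminal cost. The total is unchanged.

Before the $s$ terms are included, each row of the table now has quadratic part at least $\frac\epsilon2(x^2+u^2)$. Since $(s^+)^2\le2(x^2+u^2)$, we obtain $Z_k\succeq\frac\epsilon4I$.

### B. Proof of Proposition 1

The fold constraints force $v_j\ge0$, so $w=0$ is feasible and optimal. We claim that the minimum of $C_j$ given $z_j=z$ is $\frac P2a_j^2z^2+h_j(z)$, where

$$h_L=0,\qquad h_j(z)=a_{j+1}|z|+h_{j+1}(|z|-a_{j+1}).$$

Indeed, $h_{j+1}$ is $(a_{j+1}-a_L)$-Lipschitz. Hence

$$v\mapsto a_{j+1}v+\tfrac P2a_j^2(v^2-z^2)+h_{j+1}(v-a_{j+1})$$

has slope at least $a_L$ for $v\ge0$, and its constrained minimum is at $v=|z|$. This proves the claim by backward induction. It also gives the positive multipliers in Remark 1.

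The map $z\mapsto|z|-a_{j+1}$ sends each half of $[-a_j,a_j]$ isometrically onto $[-a_{j+1},a_{j+1}]$. Moreover,

$$a_{j+1}|z|+\tfrac12(|z|-a_{j+1})^2=\tfrac12z^2+\tfrac12a_{j+1}^2 .$$

By induction, $h_0$ is, up to a constant, the piecewise-linear interpolant of $z^2/2$ on $[-1,1]$ with spacing $2a_L$.

Let $f(z)=\frac P2z^2+h_0(z)$. From state $x$ at time 1, the optimal $z_0=z^*$ satisfies $x=z^*+bp^*$ with $p^*\in\partial f(z^*)$, and $\pi(x)=-bp^*$. The function $f$ is even and convex with a unique minimum, so $|x|\le1$ implies $|z^*|<1$. Therefore

$$
p^*=(1+P)z^*-d^*,\qquad|d^*|\le a_L,\qquad z^*=(1-\theta)(x+bd^*).\tag{4}
$$

It follows that $\pi(x)+\theta x=(1-\theta)bd^*$, and $(1-\theta)b\le\theta$.

At an interpolation node, $z^*$ stays fixed while $d^*$ traverses $[-a_L,a_L]$. This gives the intervals of slope $-1$. Between nodes, $f''=P$, which gives the other slope.

Finally, the cost-to-go from time 1 in (2) has derivative $p^*$. Thus $r=-\kappa\xi-p^*(\xi)$ yields $u_0^*=\xi$. ∎

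## Appendix C: The Smoothed Problem

Fix $\gamma>0$. Let $F_j(z)$ be the minimum, given $z_j=z$, of $C_j$ plus the barrier terms of levels $j,\dots,L-1$. It is smooth, even and convex on $\mathbb R$. Write $F=F_0$.

### A. A Formula for the Gain

The smoothed problem minimizes

$$\frac\kappa2u_0^2+ru_0+\frac{(u_0-\hat x)^2}{2\gamma}+\frac{u_1^2}{2b}+F(u_0+u_1).$$

Set $\rho=1+\gamma\kappa$ and $b'=b+\gamma/\rho$. Since $\kappa\ge4/b$, we have $b\le b'\le\frac54b$. With $z=u_0+u_1$, stationarity reads

$$u_1=-bF'(z),\qquad z+b'F'(z)=(\hat x-\gamma r)/\rho .$$

Differentiate in $\hat x$, then substitute $\hat x=\xi$ and the value of $r$. This gives

$$
K^\gamma(\xi)=-\frac{bF''(z)}{\rho\,(1+b'F''(z))},\qquad z+b'F'(z)=\zeta(\xi):=z^*(\xi)+b'p^*(\xi).\tag{5}
$$

Both $z^*$ and $p^*$ are odd and nondecreasing, and $z^*+bp^*=\xi$. Hence $1\le\zeta'\le b'/b\le\frac54$, and $|z|\le|\zeta|<1$ on $I$.

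The same calculation gives $\partial u_0/\partial\hat x=(1+bF'')/(\rho(1+b'F''))$, as used in Remark 3. The variant in Remark 2 is (5) with $\rho=1$ and $b'=b$.

### B. Optimality Conditions

Let $H_j(z)=F_j(z)-\frac P2a_j^2z^2$, so that $H_L=0$. At an optimum, the $w_{j,i}$ have a common value $w_j$. With $m_j=v_j+a_j(\omega+w_j)$, stationarity gives $w_j=\gamma a_j/m_j\in(0,\gamma/\omega)$.

Along an optimal trajectory, define

$$
\begin{gathered}
q_j=H_j'(z_j),\qquad d_j=z_j-q_j,\qquad\sigma_j=v_j-|z_j|,\\
\lambda_j=\frac{2\gamma v_j}{v_j^2-z_j^2}-Pa_j^2v_j,\qquad\varphi_j=\frac{\nu\gamma}{m_j}.
\end{gathered}\tag{6}
$$

In the plain family, $\varphi_j=0$. Stationarity in $v_j$ and the envelope theorem give

$$\lambda_j=a_{j+1}+q_{j+1}-\varphi_j,\qquad q_j=\frac{z_j}{v_j}\lambda_j .$$

By convexity, stationarity is also sufficient for optimality. Rearranging yields the identities on which both main proofs rest:

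$$
v_j-\lambda_j=d_{j+1}+\varphi_j,\qquad d_j=\frac{z_j}{v_j}(v_j-\lambda_j).\tag{7}
$$

Also, $F'(z_0)=(1+P)z_0-d_0$.

**Lemma 1.** *Let $g=\max(\nu,1)\gamma\le1$. If an optimal trajectory starts at level $i$ with $|z_i|\le a_i$, then at all levels $j\ge i$,*

$$|z_j|\le a_j+4g/a_j,\qquad|q_j|\le a_j,\qquad|\lambda_j|\le a_j,\qquad\varphi_j\le2a_j .$$

*Proof.* If $z_{j+1}<0$, then $|z_{j+1}|<a_{j+1}$. Otherwise $F_{j+1}'(z_{j+1})\ge0$, so $q_{j+1}\ge-Pa_j^2v_j$. Stationarity then gives

$$a_{j+1}\le\frac{2\gamma v_j}{v_j^2-z_j^2}+\varphi_j\le\frac{(2+\nu)\gamma}{\sigma_j}\le\frac{2g}{\sigma_j}.$$

Since $z_{j+1}=|z_j|+\sigma_j-a_{j+1}$, the first bound follows by induction.

Consequently $v_j\le a_j+8g/a_j$, and $\lambda_j\ge-Pa_j^2v_j\ge-9Pa_j\ge-a_j$. Backward induction from $q_L=0$ gives $\lambda_j\le a_j$ and $|q_j|\le a_j$. Finally, $\varphi_j=a_{j+1}+q_{j+1}-\lambda_j\le2a_j$. ∎

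## Appendix D: Proof of Theorem 1

The case $\gamma=0$ follows from Proposition 1. For $0<\gamma\le10^{-4}$, let $J$ be the largest $j\le L$ with $a_j\ge6\sqrt\gamma$. Then $J\ge4$. Put $a=a_J$, and regard $d_J(z)=z-H_J'(z)$ as a function of the state at level $J$.

*Step 1: One oscillation.* We claim that, for an absolute constant $\varepsilon\in(0,\frac14]$,

$$\max_{0\le z\le a/2}|d_J(z)|\ge\varepsilon a.\tag{8}$$

If $J=L$, this holds because $d_L(z)=z$. Otherwise $\gamma/a^2\in(1/144,1/36]$.

Suppose that the maximum in (8), divided by $a$, tends to zero along a sequence of instances. Measure $z,v,\lambda,d$ in units of $a$, and renumber level $J$ as level 0. Pass to a subsequence on which $\gamma/a^2\to\bar\gamma>0$, $Pa^2\to\bar P\le1$, and $L-J$ is constant or tends to infinity. Consider the recursion

$$\bar v_i=\sqrt{\bar z_i^2+\frac{2\bar\gamma}{1+\bar P4^{-i}}},\qquad\bar z_{i+1}=\bar v_i-2^{-i-1}.$$

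Each step is at most two-to-one, so some $\bar z_0\in(0,\frac12)$ has an orbit that never meets zero. Start every instance there.

Suppose that $z_i\to\bar z_i$ and $d_i\to0$, as holds for $i=0$. Lemma 1 bounds $v_i$, so (7) gives

$$d_{i+1}=v_i-\lambda_i=(v_i/z_i)\,d_i\to0 .$$

Thus $\lambda_i/v_i\to1$, and (6) gives $v_i\to\bar v_i$. The induction therefore continues.

If $L-J=l$ is constant, then $d_l=z_l\to\bar z_l\ne0$, a contradiction. Otherwise, Lemma 1 gives $\sqrt{\bar\gamma}\le\bar v_i=\lim\lambda_i\le2^{-i}$ for every $i$, again a contradiction. This proves (8).

*Step 2: Copying it to level 0.* We have $d_J(0)=0$. Let $\hat z\in(0,a/2]$ be the first point where $|d_J|=\varepsilon a$. Take any $z_J\in[0,\hat z]$ and prescribe signs for $z_0,\dots,z_{J-1}$. Define backwards

$$
v_j=z_{j+1}+a_{j+1},\quad\lambda_j=v_j-d_{j+1},\quad z_j^2=v_j^2-\frac{2\gamma v_j}{\lambda_j+Pa_j^2v_j},\quad d_j=\frac{z_j}{v_j}d_{j+1}.
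$$

Let $t_j=a_j-|z_j|$. If $t_{j+1}\ge a/2$ and $|d_{j+1}|\le a/4$, then

$$v_j\ge t_{j+1}\ge3\sqrt\gamma,\qquad\lambda_j\ge v_j/2,\qquad0<v_j^2-z_j^2\le4\gamma .$$

Hence $z_j$ is real and nonzero, $t_j\ge t_{j+1}$, and $|d_j|\le a/4$. The recursion is therefore well defined, and by (6)–(7) it produces an optimal trajectory.

If $z_{j+1}\ge0$, then $v_j\ge a_{j+1}$. If $z_{j+1}<0$, then $v_j=t_{j+1}$ and $t_j\ge a_{j+1}$. In both cases,

$$v_j^{-2}\le t_{j+1}^{-2}-t_j^{-2}+a_{j+1}^{-2}.$$

Summing gives $\sum_{j<J}v_j^{-2}\le16/(3a^2)$, and so

$$\prod_{j<J}\frac{z_j^2}{v_j^2}\ge1-\frac{64\gamma}{3a^2}\ge\frac14 .$$

As $z_J$ traverses $[0,\hat z]$, each sign pattern thus gives an interval of values of $z_0$ on which $|d_0|$ passes from zero to at least $\varepsilon a/2$. These intervals are disjoint, because $z_0$ determines its optimal trajectory.

*Step 3: Counting.* Keep the $2^{J-2}$ patterns with $z_1<0<z_2$. For them, $|z_1|\ge\sqrt{1/16-4\gamma}\ge0.2$, so $|z_0|<\frac12-|z_1|\le0.3$.

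Choose a zero of $d_0$ in each interval. Between the outermost chosen zeros, $d_0$ has total variation at least

$$(2^{J-2}-2)\,\varepsilon a/2\ge\varepsilon/16 .$$

Its positive and negative variations there are equal. Since $F''=1+P-d_0'$, every constant $\alpha$ satisfies

$$\int_{-0.3}^{0.3}|F''-\alpha|\,dz\ge\varepsilon/32.\tag{9}$$

By Lemma 1, $0.3+b'F'(0.3)\le0.3+\frac5{36}\cdot\frac{10}9<\frac12$. Hence the point $z$ in (5) covers $[-0.3,0.3]$ as $\xi$ traverses $I$. Moreover,

$$K^\gamma+\theta=\frac{\rho\theta-(b-\rho\theta b')F''}{\rho(1+b'F'')},\qquad d\xi\ge\tfrac45(1+b'F'')\,dz .$$

Here $\rho\le2$ and $b-\rho\theta b'\ge b/2$. Therefore (9) gives the theorem with $c=b\varepsilon/160$. ∎

## Appendix E: Proof of Theorem 2

Define a reference orbit by $y_0=(1-\theta)\xi$ and $y_{j+1}=|y_j|-a_{j+1}$. Let

$$E_J=\{\xi\in I:\ |y_j|<\omega^{-1}2^{-(J+j)/2}\text{ for some }j<J\}.$$

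If $y_0$ is uniform on $[-1,1]$, then $y_j$ is uniform on $[-a_j,a_j]$. Hence

$$|E_J|\le\frac2{(1-\theta)\omega}\sum_{i\ge1}2^{-i/2}\le\frac5\omega .$$

Note also that $b\le\theta$ in the padded family.

If $\gamma>1/\nu$, then (5) gives $|K^\gamma|\le1/\rho\le\nu/\kappa\le\theta/\omega$ everywhere.

If $\gamma=0$ and $\xi\notin E_L$, then (4) gives $|z^*-y_0|\le ba_L$. Folding is 1-Lipschitz, so the exact trajectory has $z_j\ne0$ for all $j<L$. Thus $h_0$ is affine near $z^*$, and $|K^0|\le bP\le\theta/\omega$.

It remains to treat $0<g=\nu\gamma\le1$. Let $J$ be the least $j$ with $4\omega a_j^2\le g$, or $L$ if that is smaller. Then $J\ge1$. With $a=a_J$,

$$g<16\omega a^2,\qquad\gamma<16\omega^{-9}a^2.\tag{10}$$

Fix $\xi\notin E_J$ and consider the smoothed optimal trajectory.

*Step 1: The starting point.* Lemma 1 gives $|d_J|\le(2+64\omega)a$. Also,

$$\sum_{j<J}\varphi_j\le\sum_{j<J}\frac g{\omega a_j}\le16a .$$

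Since $|z_j|<v_j$, the identities (7) imply

$$|d_j|\le|v_j-\lambda_j|\le65\omega a\qquad(j<J).\tag{11}$$

From (4) and (5), $(1+b'(1+P))(z_0-z^*)=b'(d_0-d^*)$. Consequently,

$$|z_0-y_0|\le b'(65\omega+1)a+ba\le100\omega^{-2}a .$$

*Step 2: Tracking the reference orbit.* Let $\ell$ be the least $j<J$ with $\sigma_j\ge\omega^{-4}a$, and let $\ell=J$ if there is none. We show by induction that $|z_j-y_j|\le a/(2\omega)$ for $j\le\ell$.

Suppose that this holds up to some $j<\ell$. Since $\xi\notin E_J$, for $i\le j$ we have

$$v_i\ge|z_i|\ge\frac a{2\omega}2^{(J-i)/2}.\tag{12}$$

By (6), $\sigma_i\lambda_i\le2\gamma$. Together with (10) and (11), this gives

$$\sigma_iv_i\le2\gamma+65\omega a\,\sigma_i\le66\omega^{-3}a^2 .$$

Thus $\sigma_i\le132\omega^{-2}a\,2^{-(J-i)/2}$. It follows that

$$|z_{j+1}-y_{j+1}|\le|z_0-y_0|+\sum_{i\le j}\sigma_i\le420\omega^{-2}a\le\frac a{2\omega},$$

which completes the induction.

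*Step 3: A large slack.* We claim that $\sigma_\ell\ge\omega^{-4}a$ whenever $\ell<L$. Only the case $\ell=J<L$ needs an argument.

In that case $g\ge4\omega a^2$, and Lemma 1 gives $m_J=g/\varphi_J\ge2\omega a$. Since $w_J\le1$, we obtain $v_J\ge(\omega-1)a$. Step 2 gives $|z_J|\le2a$, so $\sigma_J\ge a$.

*Step 4: Curvature.* The number $F''(z_0)$ is the minimum second derivative of $C_0$ plus its barrier terms, over directions with $\dot z_0=1$. We bound it using the direction

$$\dot w=0,\qquad\dot v_j=\operatorname{sign}(z_j)\,\dot z_j\quad(j<\ell),\qquad\dot v_j=0\quad(j\ge\ell).$$

There are four contributions.

- By (3), the quadratic cost contributes at most $P=1/\omega$.
- At a fold $j<\ell$, the smaller slack is constant. The larger one is at least $2|z_j|$ and has speed two. By (10) and (12), these folds contribute at most $\sum_{j<\ell}\gamma/z_j^2\le64\omega^{-7}$.
- If $\ell<L$, both slacks at fold $\ell$ have unit speed. They contribute at most $2\gamma/\sigma_\ell^2\le32/\omega$.
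- The waiting bounds contribute at most $\sum_{j<J}g/(\omega a_j)^2\le16/(3\omega)$.

Hence $F''(z_0)\le40/\omega$, and (5) gives $|K^\gamma(\xi)|\le40b/\omega\le40\theta/\omega$.

Item 1 follows from Proposition 1 and $N=2+(\nu+1)L$. Item 2 follows by removing $E_1\cup\dots\cup E_L$. ∎

## Appendix F: Approximation Bounds

### A. Proof of Theorem 3(a)

Let $s_i(z)$ be the slacks at the minimizer defining $F(z)$. Differentiating along the minimizer and using stationarity gives

$$F''\ge\gamma\sum_i(s_i'/s_i)^2,\qquad F'''=-2\gamma\sum_i(s_i'/s_i)^3 .$$

Thus $|F'''|\le2\gamma^{-1/2}(F'')^{3/2}$. By (5), and since $t^{3/2}/(1+t)^3\le\frac18$ for $t\ge0$,

$$\Big|\frac{dK^\gamma}{d\xi}\Big|\le\frac{b'|F'''|}{(1+b'F'')^3}\le\frac1{4\sqrt{b\gamma}}=\frac3{4\sqrt\gamma}.$$

With $r=0$ fixed, $\zeta(\xi)$ is replaced by $\xi/\rho$, and the same bound holds.

By Proposition 1, $K^0$ has jumps of size $81/82$, spaced at least $2^{1-L}/9$ apart. Put $\delta=\frac19\min\{2^{-L},\sqrt\gamma\}$. At a jump $\xi_0$, and for $0<t<\delta$, the errors $|K^\gamma-K^0|$ at $\xi_0+t$ and $\xi_0-t$ sum to at least

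$$\frac{81}{82}-\frac{3t}{2\sqrt\gamma}\ge\frac45 .$$

At least $1/(4T)$ intervals of slope $-1$ are centered in $[-\frac14,\frac14]$. They supply at least $\frac29\,2^L$ jumps whose $\delta$-neighborhoods are disjoint and contained in $I$. The integral is therefore at least $\frac29\,2^L\cdot\frac45\,\delta$, which implies the claim. ∎

### B. Proof of Theorem 3(b)

Eliminate the states. The cost becomes $\frac12\mathbf u^TW\mathbf u+\mathbf c^T\mathbf u$ with $W\succeq\mu I$. The slacks are $\mathbf s=G\mathbf u+\mathbf h$, and $x_k=S\mathbf u$. The exact and smoothed problems both satisfy

$$W\mathbf u+\mathbf c-G^T\mathbf y+S^T\eta=0 .$$

For the exact problem, $S\mathbf u^0=\hat x$ and $y_i^0s_i^0=0$. For the smoothed problem, $S\mathbf u^\gamma-\hat x=\gamma\eta^\gamma$ and $y_i^\gamma s_i^\gamma=\gamma$. Subtracting the two stationarity equations gives

$$
\mu\|\mathbf u^\gamma-\mathbf u^0\|^2\le(\mathbf y^\gamma-\mathbf y^0)^T(\mathbf s^\gamma-\mathbf s^0)-\gamma(\eta^\gamma-\eta^0)^T\eta^\gamma\le(M+\Gamma^2/4)\gamma.\tag{13}
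$$

For each of the $2^M$ complementarity patterns, the exact optimality conditions define a polyhedron in $(\xi,\mathbf u,\mathbf y,\eta)$. Its projection onto $\xi$ is an interval on which the unique solution $\mathbf u^0$ is affine. These intervals cover the segment.

On one such interval, let $\phi=e^T(u_k^\gamma-u_k^0)$. The smoothed optimality conditions, together with $\phi=t$, form a square system in $(\xi,\mathbf u,\mathbf y,\eta)$. It has $M$ quadratic equations, and the rest are linear.

For fixed $\xi$, the optimality conditions have a nonsingular Jacobian. The full system is therefore nonsingular wherever $\phi'\ne0$. By Bézout's theorem, the number of nonsingular solutions is at most the product of the degrees, $2^M$. A change of variables gives

$$\int|\phi'|\,d\xi=\int\#\{\xi:\phi(\xi)=t,\ \phi'(\xi)\ne0\}\,dt\le2^M\cdot2\sup|\phi| .$$

Apply (13) and sum over the intervals. ∎

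### C. Proof of Proposition 2

Write $\pi$ for $\pi_k\circ\hat x$ and $V$ for the optimal value along the segment. On each affine piece of the solution, $V''\ge\mu\|\pi'\|^2$. Since $V$ is convex and $\Gamma$-Lipschitz, $\|\pi'\|_{L^2}^2\le2\Gamma/\mu$.

Let $\alpha_l=\|\Pi_{l+1}'-\Pi_l'\|_{L^2}$. These differences are orthogonal, so $\sum_l\alpha_l^2\le\|\pi'\|_{L^2}^2$.

On each grid cell, $\Pi_{l+1}-\Pi_l$ is a symmetric tent. Its $L^2$ norm on $[0,1]$ is therefore $2^{-l}\alpha_l/\sqrt{12}$, and

$$2^i\|\pi-\Pi_i\|_{L^2}\le\frac1{\sqrt{12}}\sum_{l\ge i}2^{i-l}\alpha_l .$$

Young's convolution inequality bounds the sum of squares by $\frac13\sum_l\alpha_l^2\le2\Gamma/(3\mu)$. ∎
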